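\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{{\mathbb R}}

\begin{document}

\title{The Price of Truthfulness in Interval Signalling\\ with Finite Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An authority that broadcasts an interval of travel times for each road may be required to stay within the range of the last $r$ observations. Mare\v{c}ek et al.\ [Int.\ J.\ Control 89(10), 2016] introduced such schemes and asked about optimising over them. We bound what they can achieve on acyclic networks with one origin and one destination, in terms of the gap $\Delta$ between the social costs of the Wardrop equilibrium and of the optimum. On series-parallel networks with affine costs, any $r+1$ consecutive periods exceed the optimum by at least $\Delta$ in total, whatever the scheme and the population. For Bureau of Public Roads costs of a common degree $p$, the bound is $\Delta/p^2$. Conversely, suppose that the equilibrium satisfies a support condition, that the authority knows the costs and an atomless distribution of risk aversion, and that its initial signals are unconstrained. Then, for $r\ge2$, two fixed signals bring the long-run excess per period arbitrarily close to $\Delta/r$. In the series-parallel affine case, $\Delta/r$ is then exactly optimal for all large $r$. On every network that is not series-parallel, the lower bound can fail by an arbitrary factor.
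\end{abstract}

\section{Introduction}

Drivers often choose their routes using travel times announced by a central authority. When one number is announced per road, they all make the same choice. Mare\v{c}ek, Shorten and Yu \cite{MSY15,MSY16} therefore proposed to announce intervals, which agents with different attitudes to risk read differently. Their $r$-extreme scheme announces the range of the last $r$ costs observed. Their $r$-subinterval schemes may announce any part of that range, and are truthful in this sense. The concluding section of \cite{MSY16} asks how to analyse schemes that optimise over truthful signals, and \cite{MSY17} optimises the cost of the next period. We know of no earlier analysis of the least social cost that such schemes can sustain.

An example shows the difficulty. Two roads take $10+20s$ and $20+20s$ minutes, respectively, when they carry a share $s$ of the traffic. At the Wardrop equilibrium both take 25 minutes. At the social optimum they take 22.5 and 27.5 minutes, and the average driver saves $\Delta=5/8$ of a minute. After $r$ optimal days, however, these two numbers are the only truthful signal, and everybody takes the first road. To keep anybody on the second road, the authority needs recent evidence that the first can be as slow, and it has to produce this evidence by congesting the first road. We shall see that one day at, or just beyond, the equilibrium in every $r$ days suffices, and that nothing cheaper does.

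In this paper, we study the regret, that is, the excess of the social cost over the optimum, on acyclic networks with one origin and one destination. Let $\Delta$ be the regret of the equilibrium. The least long-run regret of $r$-subinterval signalling is:
\begin{itemize}
\item at least $\Delta/(r+1)$ on series-parallel networks with affine costs, and at least $\Delta/(p^2(r+1))$ with Bureau of Public Roads (BPR) costs of a common degree $p$ (Theorem~\ref{thm:lower})
\item at most $\Delta/r$ on any network, for $r\ge2$, if the equilibrium uses all links of its shortest paths and all links of the optimum (Theorem~\ref{thm:upper})
\item exactly $\Delta/r$ on series-parallel networks with affine costs, under the same support condition, once $r$ passes an explicit threshold (Theorem~\ref{thm:exact})
\item an arbitrarily small multiple of $\Delta/r$, for $r\ge3$ and suitable affine costs, on every network that is not series-parallel (Theorem~\ref{thm:wheatstone})
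\item at most $2/r$ times the optimal cost, for $r\ge4$, on parallel links with affine costs and overlapping cost ranges, where the constant 2 is the best possible (Theorem~\ref{thm:parallel}).
\end{itemize}
The lower bounds hold on every sample path, for every population. The upper bounds assume known costs, a known atomless distribution of risk aversion, and unconstrained initial signals. They carry over, with a small error, to finite random populations that stay close to that distribution.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:regret} proves the main bounds. Section~\ref{sec:instances} uses particular instances to examine their hypotheses. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions. Appendix~\ref{sec:earlier} shows that both $r$-extreme signalling and next-period optimisation can miss the least regret by an arbitrary factor.

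\section{Model}
\label{sec:model}

We use the model of \cite{MSY16}, with one interval per link as in the simulations there, and we scale the population to have mass one.

\subsection{Flows and their Costs}

A \emph{network} is a finite acyclic directed multigraph with a set $E$ of links, an origin $o$ and a destination $d$. A \emph{path} leads from $o$ to $d$, and every link lies on some path. A network is \emph{series-parallel} if it is a single link, or arises by joining two series-parallel networks in series or in parallel. The $M$ resources of \cite{MSY16} are $M$ parallel links.

Let $X\subset\R^E$ be the set of non-negative flows of value one, which is the convex hull of the indicator vectors of the paths. A flow $x$ \emph{uses} $e$ if $x_e>0$. A flow $z\in X$ is \emph{shortest for} $w\in\R^E$ if it minimises $w\cdot x$ over $X$. For $x,z\in X$,
\begin{equation}\label{eq:support}
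\text{if $z$ is shortest for $w$ and uses every link that $x$ uses, then $x$ is shortest for $w$,}
\end{equation}
because $z=\eta x+(1-\eta)x'$ for some $\eta\in(0,1)$ and $x'\in X$.

Each link has a continuous, strictly increasing cost $c_e:\R_+\to\R_+$, and we write $c(x)=(c_e(x_e))_{e\in E}$. The costs are \emph{BPR of degree $p\ge1$} if $c_e(s)=b_e+a_es^p$ with $a_e>0$ and $b_e\ge0$ for all $e$. They are \emph{affine} if $p=1$.

The social cost is $C(x)\triangleq x\cdot c(x)$. Let $x^*$ minimise it over $X$, and put $C^*\triangleq C(x^*)$. The Wardrop equilibrium is the unique $v\in X$ that is shortest for $c(v)$ \cite{BMW56}. We define
\[
R(x)\triangleq C(x)-C^*,\qquad \Delta\triangleq R(v).
\]
If $x(t)$ is the flow in period $t=1,2,\ldots$, the \emph{long-run regret} is
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^TR(x(t)).
\]

\subsection{Signalling Schemes}

In each period, the authority broadcasts an interval $[l_e,u_e]$ for each link. A scheme is \emph{$r$-subinterval} if the signal of every period $t>r$ satisfies
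\begin{equation}\label{eq:truthful}
\min_{t-r\le j<t}c_e(x_e(j))\;\le\; l_e\;\le\; u_e\;\le\;\max_{t-r\le j<t}c_e(x_e(j))
\quad\text{for all }e.
\end{equation}
Subject to this, the scheme may be randomised and may depend on anything. The first $r$ signals, which have no full window behind them, are unconstrained. Our constructions need this freedom in at most four periods, and Theorem~\ref{thm:upper} needs it in two. Their later signals lie within the range of the available observations.

\subsection{Agent Population and Policies}

An agent of type $\theta\in[0,1]$ picks a shortest path for
\[
w^\theta\triangleq(1-\theta)\,l+\theta\,u .
\]
This is the policy $\pi^\omega$ of \cite{MSY16} with $\omega=1-\theta$. Our lower bounds use only the fact that $x(t)$ is a convex combination of paths, each of which is shortest for some $w^\theta$. They thus allow finitely many agents, any renewal of the population, and any breaking of ties. The upper bounds need more.

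\begin{assumption}[``Known Population'']\label{as:pop}
In every period, the types are distributed according to the same atomless probability measure $\mu$ on $[0,1]$. The authority knows $\mu$ and the costs.
\end{assumption}

Under Assumption~\ref{as:pop}, let $\rho_r$ denote the infimum of the long-run regret over all $r$-subinterval schemes.

\section{A Regret Analysis}
\label{sec:regret}

\subsection{A Lower Bound}

With affine costs on a series-parallel network, any $r+1$ consecutive periods cost at least as much as $r$ periods at the optimum and one at the equilibrium. This is the case $p=1$ of our first theorem.

\begin{theorem}[``One Period of Anarchy'']\label{thm:lower}
Consider a series-parallel network with BPR costs of degree $p$. For every $r\ge1$, every $r$-subinterval scheme, every population and every $t>r$,
\[
\sum_{j=t-r}^{t}R(x(j))\;\ge\;\frac{\Delta}{p^2}.
\]
In particular, the long-run regret is at least $\Delta/(p^2(r+1))$.
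\end{theorem}

We need two properties of series-parallel networks. The first says that an interval signal can only break the ties of some scalar signal contained in it.

\begin{proposition}\label{prop:scalar}
On a series-parallel network, for all $l\le u$ there is a vector $w$ with $l\le w\le u$ such that every path that is shortest for some $w^\theta$ is shortest for $w$.
\end{proposition}

\begin{proof}
Let $\lambda(\theta)$ be the length of a shortest path for $w^\theta$. It is continuous and non-decreasing in $\theta$. We prove the following by induction on the network, and then take $\sigma=1$.

\emph{For all $\sigma\in[0,1]$ and $L\in[\lambda(\sigma),\lambda(1)]$, there is a $w$ with $l\le w\le u$ under which all paths have length at least $L$, and all paths that are shortest for some $w^\theta$ with $\theta\le\sigma$ have length exactly $L$.}

For a single link, take $w=L$. Otherwise, let $G_1,G_2$ be the two parts, with functions $\lambda_1,\lambda_2$. If they are in series, then $\lambda=\lambda_1+\lambda_2$, and a path is shortest exactly when both of its parts are. Write $L=L_1+L_2$ with $L_i\in[\lambda_i(\sigma),\lambda_i(1)]$, and apply the hypothesis to $(G_i,\sigma,L_i)$.

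If they are in parallel, then $\lambda=\min\{\lambda_1,\lambda_2\}$. Consider the compact sets $\Theta_i=\{\theta\in[0,\sigma]:\lambda_i(\theta)=\lambda(\theta)\}$. If $\Theta_i$ is empty, no type $\theta\le\sigma$ has a shortest path in $G_i$. We then put $w=u$ on $G_i$, which gives its paths length at least $\lambda_i(1)\ge L$. Otherwise, $\sigma_i=\max\Theta_i$ satisfies
\[
\lambda_i(\sigma_i)=\lambda(\sigma_i)\le\lambda(\sigma)\le L\le\lambda(1)\le\lambda_i(1),
\]
and we apply the hypothesis to $(G_i,\sigma_i,L)$.
\end{proof}

The second property is known \cite{Milchtaich06,CDS24}, and we include its short proof. A non-negative flow $x$ of any value is an equilibrium if every path whose links are all used by $x$ is shortest for $c(x)$.

\begin{proposition}\label{prop:monotone}
On a series-parallel network, if $x$ and $x'$ are equilibria of values $k\le k'$, then $x\le x'$.
\end{proposition}

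\begin{proof}
The claim is clear for a single link. An equilibrium restricts to equilibria on the two parts $G_1,G_2$. Induction hence settles every case, except that of a parallel composition in which $x$ sends strictly more than $x'$ through, say, $G_1$, and so strictly less through $G_2$. There, induction gives $x\ge x'$ on $G_1$ and $x\le x'$ on $G_2$. The differences are non-negative flows of positive value. So there is a path $P$ in $G_1$ along which $x_e>x'_e$, and a path $Q$ in $G_2$ along which $x'_e>x_e$. Their costs satisfy
$c_P(x')<c_P(x)\le c_Q(x)<c_Q(x')\le c_P(x')$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We express the regret through a divergence, replace the whole window by one vector $y$, and then show that $y$ and $x(t)$ cannot both be close to $x^*$.

\textbf{(Step 1)}
For $x,y\in\R_+^E$, define the Bregman divergence of $C$,
\[
B(x,y)\triangleq\sum_ea_e\,g(x_e,y_e),\qquad
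g(s,s')\triangleq s^{p+1}-(p+1)\,s\,(s')^p+p\,(s')^{p+1}.
\]
The function $g$ is non-negative, and convex in its first argument. Since $x^*$ is optimal, it is shortest for $\nabla C(x^*)$. Hence, for $x\in X$,
\begin{equation}\label{eq:RB}
R(x)=B(x,x^*)+\nabla C(x^*)\cdot(x-x^*)\ge B(x,x^*).
\end{equation}
With $\nu=(p+1)^{1/p}>1$ we have $\nabla C(x^*)=c(\nu x^*)$, so by \eqref{eq:support} the flow $\nu x^*$ is an equilibrium of value $\nu$. Proposition~\ref{prop:monotone} gives $v\le\nu x^*$. By \eqref{eq:support} again, $v$ is shortest for $\nabla C(x^*)$, and therefore
\begin{equation}\label{eq:DB}
\Delta=B(v,x^*).
\end{equation}

\textbf{(Step 2)}
Apply Proposition~\ref{prop:scalar} to the signal of period $t$. By \eqref{eq:truthful}, the resulting vector is $w=c(y)$, where each $y_e$ lies between the least and the greatest of $x_e(t-r),\ldots,x_e(t-1)$. The vector $y$ need not be a flow. By convexity and non-negativity,
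\[
g(y_e,x^*_e)\le\max_{t-r\le j<t}g(x_e(j),x^*_e)\le\sum_{j=t-r}^{t-1}g(x_e(j),x^*_e).
\]
Summing over the links with weights $a_e$ and using \eqref{eq:RB}, we obtain
\begin{equation}\label{eq:window}
B(y,x^*)\le\sum_{j=t-r}^{t-1}R(x(j)),\qquad\text{and $x(t)$ is shortest for $c(y)$.}
\end{equation}

\textbf{(Step 3)}
We claim that, for every $z\in X$,
\begin{equation}\label{eq:key}
c(y)\cdot z\le c(y)\cdot v\quad\Longrightarrow\quad B(y,x^*)+B(z,x^*)\ge\Delta/p^2 .
\end{equation}
The theorem follows by taking $z=x(t)$ and using \eqref{eq:RB} and \eqref{eq:window}.

Expanding the definition of $B$ gives
\begin{equation}\label{eq:three}
B(z,y)-B(z,v)-B(v,y)=(p+1)\,\bigl(c(v)-c(y)\bigr)\cdot(z-v)\ge0,
\end{equation}
where the inequality uses the premise of \eqref{eq:key} and the definition of $v$. Next, let $q=(p+1)/2$. Then
\begin{align*}
g(s,s')-\bigl(s^q-(s')^q\bigr)^2&=(p-1)(s')^{p+1}+2(ss')^q-(p+1)s(s')^p,\\
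p\bigl(s^q-(s')^q\bigr)^2-g(s,s')&=(p-1)s^{p+1}+(p+1)s(s')^p-2p(ss')^q,
\end{align*}
and both right-hand sides are non-negative by the weighted inequality of arithmetic and geometric means. So the map $\Psi(x)_e=\sqrt{a_e}\,(x_e^q-(x_e^*)^q)$ satisfies $\Psi(x^*)=0$ and, in the Euclidean norm,
\begin{equation}\label{eq:embed}
\|\Psi(x)-\Psi(x')\|^2\le B(x,x')\le p\,\|\Psi(x)-\Psi(x')\|^2 .
\end{equation}
Write $\Psi(y)=m+h$, $\Psi(z)=m-h$ and $V=\Psi(v)$. By \eqref{eq:three} and \eqref{eq:embed},
\[
2\|V-m\|^2+2\|h\|^2=\|V-\Psi(z)\|^2+\|V-\Psi(y)\|^2\le4p\,\|h\|^2 .
\]
Hence $\|V\|\le\|m\|+\sqrt{2p-1}\,\|h\|$, and the Cauchy--Schwarz inequality gives
\[
\|V\|^2\le2p\,\bigl(\|m\|^2+\|h\|^2\bigr)=p\,\bigl(\|\Psi(y)\|^2+\|\Psi(z)\|^2\bigr).
\]
Finally, \eqref{eq:DB} and \eqref{eq:embed} yield $\Delta\le p\|V\|^2\le p^2\bigl(B(y,x^*)+B(z,x^*)\bigr)$.
\end{proof}

\subsection{A Matching Scheme}

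Some condition is needed for the regret to vanish as $r$ grows. On two parallel links with costs $s$ and $s+3/2$, the optimum uses the second link, but no signal satisfying \eqref{eq:truthful} sends anybody there.

\begin{assumption}[``Common Support'']\label{as:support}
The equilibrium $v$ uses every link that lies on a shortest path for $c(v)$, and every link that $x^*$ uses.
\end{assumption}

This holds, for example, whenever the equilibrium uses all links.

\begin{theorem}[``One Period Suffices'']\label{thm:upper}
Under Assumptions~\ref{as:pop} and~\ref{as:support}, on any network and for every $r\ge2$, we have $\rho_r\le\Delta/r$. The bound is approached by periodic schemes with two fixed signals.
\end{theorem}

For affine costs, $\Delta\le C^*/3$ \cite{RT02}. Under these assumptions, recall $r$ thus lowers the familiar factor $4/3$ to $1+1/(3r)$, without tolls.

We derive the theorem from a general construction. Given $w\in\R^E$, let $X_w$ be the polytope of flows that are shortest for $w$. Call a link $e$ \emph{free} if $x_e$ is not constant on $X_w$.

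\begin{proposition}\label{prop:witness}
Let Assumption~\ref{as:pop} hold. Suppose that $z^0,\ldots,z^k\in X_w$ satisfy
\begin{equation}\label{eq:straddle}
\min_ic_e(z^i_e)<w_e<\max_ic_e(z^i_e)\quad\text{for every free link }e,
\end{equation}
and that $w_e=c_e(z^0_e)$ for every other link. Then, for $r\ge k+1$,
\[
\rho_r\le\frac1r\Bigl((r-k)R(z^0)+\sum_{i=1}^kR(z^i)\Bigr).
\]
For every $\varepsilon>0$, some periodic scheme with $k+1$ fixed signals exceeds this bound by less than $\varepsilon$. Moreover, there is a $\delta>0$ such that the same scheme remains $r$-subinterval, with the same guarantee, for any type distributions $\mu_t$ with $|\mu_t(I)-\mu(I)|\le\delta$ for all periods $t$ and all intervals $I$.
\end{proposition}

The last claim covers the finite, randomly renewed populations of \cite{MSY16}, provided that each of their possible profiles is close enough to $\mu$.

\begin{proof}
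The inequalities \eqref{eq:straddle} are strict and $R$ is continuous. After an arbitrarily small perturbation, we may hence assume that each $z^i$ lies in the relative interior of $X_w$.

\textbf{(Step 1)}
We induce any $z$ in that relative interior by a signal arbitrarily close to $w$. Let $W$ be the linear span of $X_w-X_w$. Its vectors vanish on the links that are not free. Let $\beta$ assign distinct powers of two to the free links, and zero to the others, so that distinct paths in $X_w$ have distinct $\beta$-lengths. For $\alpha\in W$, put
\[
\Phi(\alpha)=\int\min_{x\in X_w}(\alpha+\theta\beta)\cdot(x-z)\;d\mu(\theta).
\]
For some $\zeta>0$ and all non-zero $\alpha\in W$, the point $z-\zeta\alpha/\|\alpha\|$ lies in $X_w$. So $\Phi(\alpha)\le\zeta(\|\beta\|-\|\alpha\|)$, and the continuous function $\Phi$ has a maximiser $\alpha$.

Two paths in $X_w$ tie under $\alpha+\theta\beta$ for at most one $\theta$. Outside a finite set of types, the minimum is therefore attained at a unique path $P_\theta$, which is piecewise constant in $\theta$. Since $\mu$ is atomless, dominated convergence shows that the derivative of $\Phi$ in a direction $h\in W$ is $h\cdot(\bar z-z)$, where $\bar z=\int1_{P_\theta}\,d\mu(\theta)$. It vanishes for all $h\in W$, and $\bar z-z\in W$. Hence $\bar z=z$.

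Consider the signal
\[
l=w+\eta\alpha,\qquad u=w+\eta(\alpha+\beta),
\]
for which $w^\theta=w+\eta(\alpha+\theta\beta)$. For small $\eta>0$, no path outside $X_w$ is shortest for any type. The signal thus induces $z$. On links that are not free, $l_e=u_e=w_e$.

\textbf{(Step 2)}
Take such a signal for each $z^i$, with $\eta$ so small that the interval of each free link lies strictly between the bounds in \eqref{eq:straddle}. Repeat a cycle of length $r$: the signals for $z^1,\ldots,z^k$ once each, followed by the signal for $z^0$ in the other $r-k\ge1$ periods. Every window of $r$ periods contains all of $z^0,\ldots,z^k$. So \eqref{eq:truthful} holds, and the long-run regret is as stated.

If $\mu_t$ replaces $\mu$, each flow stays in $X_w$. It moves by $O(\delta)$, since $P_\theta$ has finitely many pieces and each exceptional type has mass at most $\delta$. For small $\delta$, the strict inequalities and the guarantee persist.
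\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $w=c(v)$. By Assumption~\ref{as:support} and \eqref{eq:support}, $X_w$ consists of the flows that use only links used by $v$, and it contains $x^*$. For a free link $e$, the equation $x_e=v_e$ defines a nowhere dense subset of $X_w$. So there is a $z^0\in X_w$ arbitrarily close to $x^*$ with $z^0_e\ne v_e$ for all free $e$. For small $\eta>0$, the flow $z^1=v+\eta(v-z^0)$ lies in $X_w$. On each free link, $v_e$ lies strictly between $z^0_e$ and $z^1_e$, which gives \eqref{eq:straddle}. Apply Proposition~\ref{prop:witness} with $k=1$, and let $z^0\to x^*$ and $\eta\to0$.
\end{proof}

\subsection{The Exact Value}

For affine costs, the two bounds differ only in their denominators. We close this gap for large $r$. Let
\[
\tau\triangleq\min_{e:\,x^*_e>0}\frac{v_e}{x^*_e},\qquad
\gamma\triangleq\min_{e:\,x^*_e>0}a_e(x^*_e)^2 .
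\]
Both are positive under Assumption~\ref{as:support}.

\begin{theorem}[``The Price of Truthfulness'']\label{thm:exact}
On a series-parallel network with affine costs, under Assumptions~\ref{as:pop} and~\ref{as:support},
\[
\frac{\Delta}{r+1}\le\rho_r\le\frac\Delta r\quad\text{for all }r\ge2,
\]
and $\rho_r=\Delta/r$ whenever, in addition, $r\ge\Delta/(\tau\gamma)$.
\end{theorem}

\begin{proof}
Only the last claim remains to be shown, and we may assume that $\Delta>0$. Then $v\ne x^*$, so $\tau<1$, and $v=\tau x^*+(1-\tau)x'$ for some $x'\in X$. Fix $t>r$ and take $y$ as in \eqref{eq:window}.

Suppose first that $x(t)$ uses every link that $x^*$ uses. By \eqref{eq:support}, $x^*$ is shortest for $c(y)$. Taking $z=x^*$ in \eqref{eq:key} shows that the $r$ periods $t-r,\ldots,t-1$ have total regret at least $\Delta$.

Otherwise, $R(x(t))\ge\gamma$ by \eqref{eq:RB}. The flow $z=\tau x^*+(1-\tau)x(t)$ satisfies the premise of \eqref{eq:key}, because $c(y)\cdot x(t)\le c(y)\cdot x'$. By convexity, $B(z,x^*)\le(1-\tau)R(x(t))$. Hence
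\[
\sum_{j=t-r}^tR(x(j))\ge\Delta+\tau R(x(t))\ge\Delta+\tau\gamma\ge(r+1)\frac\Delta r .
\]
In either case, period $t-r$ begins a block of $r$ or $r+1$ periods with average regret at least $\Delta/r$. Partitioning time into such blocks completes the proof.
\end{proof}

\section{Instances}
\label{sec:instances}

We now examine, in turn, networks that are not series-parallel, parallel links without common support, and costs of mixed degrees.

\subsection{The Wheatstone Instance}

Series-parallel networks are the only ones on which Theorem~\ref{thm:lower} holds for all affine costs, even up to a constant factor.

\begin{theorem}\label{thm:wheatstone}
Let Assumption~\ref{as:pop} hold. For every network that is not series-parallel and every $\varepsilon\in(0,1/4]$, there are affine costs satisfying Assumption~\ref{as:support}, with $\Delta>0$ and
$\rho_r\le64\,\varepsilon\,\Delta/r$ for all $r\ge3$.
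\end{theorem}

\begin{proof}
\textbf{(Step 1)}
The Wheatstone network, known from the paradox of Braess \cite{Braess68}, has inner nodes $1,2$ and five links. We give them the costs
\[
c_{o1}(s)=c_{2d}(s)=3s,\qquad c_{o2}(s)=c_{1d}(s)=s+1+3\varepsilon,\qquad c_{12}(s)=s .
\]
The equilibrium sends $\varepsilon$ along $o12d$ and $(1-\varepsilon)/2$ along each of the outer paths $o1d$ and $o2d$, since all three then cost $3+4\varepsilon$. The optimum splits the traffic evenly between the outer paths, since their marginal cost $5+3\varepsilon$ is then below the marginal cost 6 of $o12d$. Thus $C^*=3+3\varepsilon$ and $\Delta=\varepsilon$.

Sending $1/2+s$ and $1/2-s$ along the outer paths has regret $8s^2$. Let $z^0,z^1,z^2$ be these flows for $s=0,2\varepsilon,-2\varepsilon$, and put
\[
w_{o1}=w_{2d}=\tfrac32+3\varepsilon,\qquad w_{o2}=w_{1d}=\tfrac32+2\varepsilon,\qquad w_{12}=0.
\]
These are the costs at the loads $1/2+\varepsilon$, $1/2-\varepsilon$ and $0$, respectively. The outer paths have $w$-length $3+5\varepsilon$, and $o12d$ has $w$-length $3+6\varepsilon$. So the free links are the four outer ones, and \eqref{eq:straddle} holds. Proposition~\ref{prop:witness} gives $\rho_r\le64\varepsilon^2/r$.

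\textbf{(Step 2)}
An acyclic network with one source and one sink that is not series-parallel contains a subdivision of the Wheatstone network \cite{Duffin65,VTL82}. Connect $o$ to its first node, and its last node to $d$, by directed routes in the network. By acyclicity, these routes are disjoint, and meet the subdivision only at those two nodes. Divide each of the five costs evenly among the corresponding links. Give each connecting link the cost $s$, and each remaining link the cost $s+K$. Extend $w$ by dividing it in the same way, and by the values $1$ and $K$, respectively. For large $K$, no remaining link lies on a shortest path for $c(v)$, for $\nabla C(x^*)$, or for $w$. The connecting links add the same amount to all three paths. Step~1 therefore applies unchanged.
\end{proof}

Although the constant can be small on such networks, the order $1/r$ cannot be improved.

\begin{proposition}\label{prop:order}
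On any network with a unique optimum and $\Delta>0$, there is a $\kappa>0$, depending only on the network and the costs, such that under every $r$-subinterval scheme any $r+1$ consecutive periods have total regret at least $\kappa$.
\end{proposition}

\begin{proof}
Otherwise, there is a sequence of such blocks, possibly with varying $r$, whose total regret tends to zero. By compactness and uniqueness, the flows in these blocks tend to $x^*$ uniformly. By \eqref{eq:truthful}, the vectors $l,u$ in the last period of each block tend to $c(x^*)$. There are finitely many paths, so eventually every path chosen in that period is shortest for $c(x^*)$. In the limit, $x^*$ is shortest for $c(x^*)$. Hence $x^*=v$ and $\Delta=0$, a contradiction.
\end{proof}

\subsection{Parallel Links}

The optimum may need a link that the equilibrium leaves empty. On parallel links with affine costs, the regret is still of order at most $1/r$, uniformly in the number of links, as long as the cost ranges overlap. The constant $1/3$ that followed from Theorem~\ref{thm:upper} has to be replaced by 2.

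\begin{theorem}\label{thm:parallel}
Let Assumption~\ref{as:pop} hold. On $M\ge2$ parallel links with affine costs such that $c_e(0)<c_f(1)$ for all links $e,f$, we have $\rho_r\le2C^*/r$ for all $r\ge4$. No smaller constant can replace 2, even for $M=3$.
\end{theorem}

\begin{proof}
\textbf{(Step 1)}
Let $S$ be the set of links used by $x^*$. By optimality, there is a $\Lambda$ with $c_e(2x_e^*)=\Lambda$ for $e\in S$, and $b_e\ge\Lambda$ for $e\notin S$. The hypothesis then forces $|S|\ge2$. Flows $z$ on $S$ have regret $\sum_ea_e(z_e-x^*_e)^2$, and $Q\triangleq\sum_ea_e(x_e^*)^2\le C^*$.

We apply Proposition~\ref{prop:witness} with $z^0=x^*$, with $w_e=L$ on $S$ for some $L<\Lambda$, and with $w_e=b_e$ elsewhere. The free links are those of $S$. It suffices to satisfy \eqref{eq:straddle} with at most three further flows on $S$, of total regret at most $2Q$.

Suppose that $x_f^*>1/2$ for some $f$. Let $z^1$ send all traffic along $f$, and let $z^2=2x^*-z^1$. Both satisfy $|z^i_e-x_e^*|\le x_e^*$ for all $e$, so each has regret at most $Q$. The costs of every other link of $S$ range from $b_e$ to $\Lambda$, and $b_e<c_f(1)<\Lambda$. Any $L$ slightly below $c_f(1)$ satisfies \eqref{eq:straddle}.

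Suppose instead that $x^*_e\le1/2$ for all $e$. Partition the circle $\R/\mathbb Z$, starting at 0, into half-open arcs $J_e$ of lengths $x_e^*$. Let $I_2$ be the arc containing $1/2$, and let $I_1$ and $I_3$ be the unions of the arcs before and after it. Each $I_i$ has length at most $1/2$, and so is disjoint from $I_i+1/2$. Define three flows by
\[
z^i_e=x_e^*+|J_e\cap I_i|-|J_e\cap(I_i+1/2)| .
\]
The load of each $e\in S$ is doubled in one of them. In the other two, it is reduced by amounts that sum to $x^*_e$. The total regret is hence at most $2Q$. Any $L$ strictly between $\max_{e\in S}c_e(x_e^*)$ and $\Lambda$ satisfies \eqref{eq:straddle}.

\textbf{(Step 2)}
For $0<\varepsilon<1/4$, take $c_1(s)=c_2(s)=s$ and $c_3(s)=s+1-\varepsilon$. Then $x_3^*=\varepsilon/3$ and $C^*\le1/2$. By \eqref{eq:RB}, a period in which link 3 is empty has regret at least $\varepsilon^2/9$.

If link 3 is used in a period $t>r$, then $u_1,u_2\ge l_3\ge1-\varepsilon$. So the window contains a period with $x_1\ge1-\varepsilon$, and another with $x_2\ge1-\varepsilon$. Each has regret at least $(1-\varepsilon)^2-1/2\ge1/2-2\varepsilon$. Partition time backwards from any horizon into single periods of the first kind and blocks of $r+1$ periods of the second, leaving at most $r$ periods over. This gives
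\[
\rho_r\ge\min\Bigl\{\frac{\varepsilon^2}9,\;\frac{1-4\varepsilon}{r+1}\Bigr\},
\]
and hence $\liminf_{r\to\infty}r\rho_r/C^*\ge2-8\varepsilon$.
\end{proof}

\subsection{The Diamond Instance}

With only two paths, the value $\Delta/r$ does not depend on the costs being affine.

\begin{proposition}\label{prop:two}
Let Assumption~\ref{as:pop} hold. Suppose that there are exactly two paths, that $v$ uses both, that $C$ is convex, and that $\Delta>0$. Let $P$ be the path that carries more traffic in $v$ than in $x^*$. If $R(1_P)\ge3\Delta/2$, then $\rho_r=\Delta/r$ for all $r\ge2$.
\end{proposition}

\begin{proof}
By convexity, a period in which $P$ carries at least its equilibrium traffic has regret at least $\Delta$. Suppose that a window of $r$ periods contains no such period. The next signal then has $u_e<c_e(v_e)$ on the links of $P$ alone, and $l_e>c_e(v_e)$ on the links of the other path alone. So everybody takes $P$, with regret at least $3\Delta/2\ge(r+1)\Delta/r$. Partitioning time as in Theorem~\ref{thm:exact} gives $\rho_r\ge\Delta/r$, and Theorem~\ref{thm:upper} gives the converse.
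\end{proof}

This covers the example in the introduction. It also covers the Diamond instance of \cite{MSY16}, with the parameters of Table~1 there and uncapped travel times. The mean travel times are $C^*\approx11.950$ and $C(v)\approx12.193$, while $R(1_P)>1000$. Under Assumption~\ref{as:pop}, the infima of the long-run mean travel time for the windows $r=5,10,20$ simulated there are thus about $11.999$, $11.975$ and $11.962$. They are lower bounds for every other population.

\section{Related Work}
\label{sec:related}

In control, interval signals were proposed in \cite{MSY15}, which evaluates the next-period cost of randomised intervals. The model and the constraint \eqref{eq:truthful} are those of \cite{MSY16}. That paper studies convergence in distribution under infinite recall, and compares scalar and interval signals on an example. Epperlein and Mare\v{c}ek \cite{EM16} study convergence for Markovian populations. The closest work to ours is \cite{MSY17}, which optimises the next-period cost over subintervals and compares window lengths in simulations. Our bounds concern the long run, and they apply to all schemes satisfying \eqref{eq:truthful}.

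In game theory, $\Delta$ is the additive form of the price of anarchy, and the rescaling of an optimum into an equilibrium is standard \cite{RT02}. The first step of Proposition~\ref{prop:witness} adapts the duality argument behind tolls for heterogeneous users \cite{CDR03,FJM04}. Flows induced by bounded tolls or bounded perturbations of the costs are studied in \cite{BSS11,KS19}. There the bounds are given in advance, whereas here they are produced by past congestion and expire after $r$ periods.

In information design, Griesbach et al.\ \cite{GHKT22} consider affine costs with random offsets. They show that full revelation is always optimal exactly on series-parallel networks. Their agents are Bayesian and their uncertainty is exogenous, but the same class of networks appears in our Theorems~\ref{thm:lower} and~\ref{thm:wheatstone}. Brown \cite{Brown22} studies information about slowdowns as a substitute for tolls. Alqithami \cite{Alq26} studies bounded memory on the side of the agents, where it limits the routes that they consider.

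In pricing, high-low promotion policies arise when demand depends on an extreme of the recent prices \cite{CPP23}. Our periodic schemes renew an extreme observation in a similar way.

In convex analysis, the equality in \eqref{eq:three} is the three-point identity of Chen and Teboulle \cite{CT93}. The bounds \eqref{eq:embed} are the refinement and the reverse of Young's inequality due to Kittaneh and Manasrah \cite{KM10,KM11}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

An authority that must support its signals by recent observations has to keep producing those observations. On series-parallel networks with affine costs, this costs at least as much as one period at the equilibrium in every $r+1$. With a known population and common support, one such period in every $r$ is enough.

Several questions remain. What is the best constant in Theorem~\ref{thm:lower} for $p>1$, and in particular for $p=4$? Which quantity replaces $\Delta$ on general networks, or with several origins and destinations? Our schemes use narrow intervals, so how does the regret change when agents ignore small differences? Finally, how much more does it cost to learn the population while remaining truthful?

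\appendix

\section{An Analysis of the Earlier Schemes}
\label{sec:earlier}

The \emph{$r$-extreme} scheme of \cite{MSY16} takes the widest intervals that \eqref{eq:truthful} allows. The \emph{myopic} scheme picks a signal that minimises the cost of the current period subject to \eqref{eq:truthful}. It is the counterpart, in our model, of the full-information scheme of \cite{MSY17}. As in \cite{MSY16}, indifferent agents split evenly.

\begin{proposition}
Let Assumption~\ref{as:pop} hold, let $0<\varepsilon<1/2$ and $r\ge2$, and consider two parallel links with costs $s$ and $s+\varepsilon$. Then $\rho_r=\varepsilon^2/(8r)$. For any initial signals, the long-run regret of the $r$-extreme scheme is at least $1/4$, and that of the myopic scheme is at least $1/(4(r+1))$.
\end{proposition}

\begin{proof}
Here $v_1=(1+\varepsilon)/2$, $x_1^*=1/2+\varepsilon/4$ and $\Delta=\varepsilon^2/8$. Sending all traffic along one link has regret at least $1-C(v)>1/4$. Proposition~\ref{prop:two} hence gives the value of $\rho_r$. Let $\underline s$ and $\overline s$ be the least and the greatest load of link 1 in the window. The two cost ranges are
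\[
[\underline s,\overline s]\quad\text{and}\quad[1+\varepsilon-\overline s,\;1+\varepsilon-\underline s].
\]

These ranges have equal widths. Under the $r$-extreme scheme, all types therefore strictly prefer the same link, unless $\underline s+\overline s=1+\varepsilon$, when all are indifferent. So $x_1(t)\in\{0,1/2,1\}$ for $t>r$. For $t>2r$, this rules out $\underline s+\overline s=1+\varepsilon$, and every period has regret above $1/4$.

Consider the myopic scheme. If $\underline s<v_1<\overline s$, it induces $x^*$, which is possible by Step~1 of the proof of Proposition~\ref{prop:witness}. Otherwise, the two ranges share at most one point. Then either all types are indifferent, or all types in $(0,1)$ strictly prefer the same link. So $x_1(t)\in\{0,1/2,x_1^*,1\}$ for $t>r$, and of these values only 1 is at least $v_1$. Since $\overline s<v_1$ forces $x_1(t)=1$, any $r+1$ consecutive periods after the first $r$ include one with $x_1=1$, whose regret is above $1/4$.
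\end{proof}

\end{document}
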